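\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Entropy Power Inequality for the Optimal Coupling of Sinkhorn Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the entropy power inequality (EPI) remains true when the summands are coupled by entropic optimal transport. First, we prove that it does for the quadratic cost, in every dimension and for all marginals with finite variance and entropy. The inequality gains a sharp positive term, and it interpolates between Shannon's EPI and displacement convexity of entropy. Second, we consider several summands, with quadratic costs on the edges of a graph. In dimension at least two, EPI holds if the graph has no induced path on four vertices, and otherwise it fails with every positive constant. For the barycenter cost we also obtain the subset-sum and R\'enyi forms of EPI. For two summands and any convex cost we obtain EPI up to a factor of two.
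\end{abstract}

\section{Introduction}
There are two classical lower bounds on the entropy of a sum $X+Y$ with given marginals. The entropy power inequality (EPI) \cite{shannon,stam} applies to the independent coupling. Displacement convexity \cite{mccann,eks} applies to the coupling of optimal transport (OT).

Entropic OT joins these two couplings by a path. Sinkhorn distance \cite{cuturi} is the least transport cost among couplings with mutual information at most $R$, and its optimizer moves from the first coupling to the second as $R$ grows. Bai et al.\ \cite{bai} proved a Gaussian Talagrand inequality for this distance. Wang, Stavrou and Skoglund \cite{wss} treated strongly log-concave measures and brought EPI into the problem. They split one marginal into two independent summands and build an auxiliary coupling from the pieces. Their work suggests a question that seems not to have been asked: \emph{does the optimal coupling itself satisfy EPI?}

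The known EPIs for dependent summands do not answer it. Takano \cite{takano} and Johnson \cite{johnson} impose conditions on score functions along the heat flow. Madiman, Melbourne and Roberto \cite{mmr} treat log-supermodular densities, and their lower bound involves the smaller, conditional entropy powers. Aras and Courtade \cite{aras} prove a sharp EPI for \emph{some} coupling that meets the information constraint, but the optimal transport coupling can violate it (see Section~\ref{sec:ex}). The concavity results of \cite{ripani,tamanini} concern the Schr\"odinger bridge, in which Gaussian noise is added to the weighted sum.

In this paper, we answer the question affirmatively. Our first contribution is an EPI for the optimal coupling, with a sharp additional term and with its equality cases (see Theorem~\ref{th:main}). Its two endpoints are the classical bounds above (see Remark~\ref{rm:ends}), and it gives a displacement convexity inequality for Sinkhorn distance (see Corollary~\ref{cor:conv}). Our second contribution is a classification, in every dimension $n\geq2$, of the graphs whose multi-marginal entropic couplings satisfy EPI (see Theorem~\ref{th:graph}). We then extend the subset-sum and R\'enyi EPIs to the barycenter cost (see Theorem~\ref{th:bary}), and give a weaker bound that covers Sinkhorn distances of all orders (see Theorem~\ref{th:convex}). We close with an example that compares the bounds.

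\section{Notations}
We write $x\cdot y$ and $\|x\|$ for the Euclidean inner product and norm, $I_n$ for the identity matrix, and $\|\cdot\|_r$ for the Lebesgue $L^r$ norm. A random vector $X$ has law $P_X$ and density $p_X$. Differential entropy, mutual information and KL-divergence are $h(\cdot)$, $I(\cdot;\cdot)$ and $D(\cdot\|\cdot)$, in nats. For $X$ in $\R^n$,
\[
N(X):=\tfrac{1}{2\pi e}e^{\frac2n h(X)},\qquad
N(X|U):=\tfrac{1}{2\pi e}e^{\frac2n h(X|U)} .
\]
For $1<r\leq\infty$ and $1/r+1/r'=1$, the R\'enyi entropy power is $N_r(X):=\|p_X\|_r^{-2r'/n}$, and we put $N_1:=N$. A random vector, or its law, is \emph{regular} if it has finite second moment and finite differential entropy. By the chain rule, surjective linear images of a regular vector are regular, and so are almost all conditional laws of one block of coordinates given another.

\section{Known Results on OT}
This section recalls the form of the optimal coupling. Let $\Pi(P_X,P_Y)$ be the set of couplings of two laws on $\R^n$. Sinkhorn distance of order $p\geq1$ is given by
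\begin{equation}\label{eq:sink}
\W_p^p(P_X,P_Y;R):=\inf_{\substack{P\in\Pi(P_X,P_Y)\\ I_P(X;Y)\leq R}}\E_P\|X-Y\|^p .
\end{equation}
The infimum is attained, by weak compactness and lower semicontinuity. For $R=\infty$ it is the Wasserstein cost $\W_p^p(P_X,P_Y)$.

\begin{theorem}[Entropic Optimizer]\label{th:struct}\cite[Theorem 4.2]{nutz}
Let $c\geq0$ be continuous and $P_X\otimes P_Y$-integrable. Then $\E_P[c(X,Y)]+I_P(X;Y)$ has a unique minimizer in $\Pi(P_X,P_Y)$. Its density with respect to $P_X\otimes P_Y$ is $a(x)b(y)e^{-c(x,y)}$, with $a,b$ positive and measurable.
\end{theorem}

For the quadratic cost, the squares can be absorbed into $a$ and $b$. This leads to the following class.

\begin{definition}[Gibbs Coupling]
Let $G$ be a simple graph with vertices $1,\dots,k$ and edge set $E$. A regular vector $(X_1,\dots,X_k)$ in $(\R^n)^k$ is a Gibbs coupling on $G$ with parameter $\beta\geq0$ if its density is
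\begin{equation}\label{eq:gibbs}
\prod_{i=1}^k f_i(x_i)\,\exp\Big(\beta\sum_{\{i,j\}\in E}x_i\cdot x_j\Big)
\end{equation}
for some measurable $f_i\geq0$. When $G$ is a single edge we call it a Gibbs pair, and write its density as $f(x)g(y)e^{\beta x\cdot y}$.
\end{definition}

The next statement is standard Lagrangian duality. A proof is included in Appendix~\ref{ap:lem}.

\begin{lemma}\label{lem:lagr}
Let $P_X,P_Y$ be regular and $0<R<\infty$. Then $w(R):=\W_2^2(P_X,P_Y;R)$ is differentiable at $R$, with $w'(R)<0$. The optimizer of \eqref{eq:sink} for $p=2$ is a Gibbs pair with $\beta=2/|w'(R)|$ and $I(X;Y)=R$.
\end{lemma}

For a general graph, \eqref{eq:gibbs} is the form taken by the minimizer of
\begin{equation}\label{eq:multi}
\frac\beta2\sum_{\{i,j\}\in E}\E_P\|X_i-X_j\|^2+D\big(P\,\big\|\otimes_iP_{X_i}\big)
\end{equation}
under marginal constraints; see \cite{carlier} for compactly supported marginals and \cite{haasler} for trees. The complete graph corresponds to Wasserstein barycenters \cite{agueh}. Conversely, a Gibbs coupling with integrable $\log f_i(X_i)$ minimizes \eqref{eq:multi} for its own marginals, because \eqref{eq:multi} is then the KL-divergence from that coupling plus a constant.

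\section{Entropy Power Inequality and Conditional Deconvolution}
For independent regular $X$ and $Y$, EPI reads
\begin{equation}\label{eq:epi}
N(X+Y)\geq N(X)+N(Y).
\end{equation}
Equality holds exactly for Gaussians with proportional covariances \cite{stam,carlen}. For $k$ summands put $S_A:=\sum_{i\in A}X_i$ and $S:=\sum_{i=1}^kX_i$. A \emph{fractional partition} is a family of weights $\alpha_A\geq0$ on the nonempty proper subsets of $\{1,\dots,k\}$ such that $\sum_{A\ni i}\alpha_A=1$ for each $i$. Madiman and Ghassemi \cite{mg}, extending \cite{abbn}, proved that independent regular summands satisfy
\begin{equation}\label{eq:frac}
N(S)\geq\sum_A\alpha_AN(S_A).
\end{equation}

For dependent summands, the bound of \cite{johnson,mmr} is
\begin{equation}\label{eq:mmr}
N(X+Y)\geq N(X|Y)+N(Y|X).
\end{equation}
By \cite[Corollary 3]{aras}, some coupling with $I(X;Y)\leq R$ satisfies
\begin{equation}\label{eq:ac}
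N(X+Y)\geq N(X)+N(Y)+2\rho_R\sqrt{N(X)N(Y)},
\end{equation}
where $\rho_R:=\sqrt{1-e^{-2R/n}}$.

The method of \cite{wss} applies \eqref{eq:epi} after a deconvolution of one marginal. A generic density has no nontrivial deconvolution \cite{prv}. We use instead a conditional deconvolution of the sum, which is always available.

\begin{lemma}\label{lem:hs}
Let $(X_1,\dots,X_k)$ be a Gibbs coupling on the complete graph with $\beta>0$. Let $\Gamma\sim\mathcal N(0,\beta^{-1}I_n)$ be independent of it, and put $Z:=S+\Gamma$. Then $X_1,\dots,X_k$ are independent given $Z$.
\end{lemma}
\begin{proof}
The exponent in the density of $(X_1,\dots,X_k,Z)$ is
\begin{multline*}
\beta\sum_{i<j}x_i\cdot x_j-\frac\beta2\Big\|z-\sum_ix_i\Big\|^2\\
=-\frac\beta2\|z\|^2+\beta\sum_i\Big(z\cdot x_i-\frac12\|x_i\|^2\Big),
\end{multline*}
so the density factorizes for each $z$.
\end{proof}

This is the classical Hubbard--Stratonovich transformation, used for logarithmic Sobolev inequalities in \cite{bb}. For $k=2$, $Z/2$ is the midpoint of the Schr\"odinger bridge, and a related midpoint gluing appears in \cite{zou}. Gaussian observations also underlie the proof of EPI in \cite{verdu}. What we exploit is that $Z$ depends on the summands only through their sum. Removing the conditioning therefore adds at least as much entropy to the sum as to any summand.

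\section{Main Results}
We begin with two summands.

\begin{theorem}[EPI for the Optimal Coupling]\label{th:main}
Let $(X,Y)$ be a Gibbs pair in $\R^n\times\R^n$ with $\beta>0$, and put
\[
\kappa:=\beta\,e^{-\frac2nI(X;Y)}\sqrt{N(X)N(Y)} .
\]
Then for all $a,b>0$,
\begin{align}
N(aX+bY)\geq{}&a^2N(X)+b^2N(Y)\nonumber\\
&+2ab\,\kappa\sqrt{N(X)N(Y)}.\label{eq:main}
\end{align}
Equality holds if and only if $(X,Y)$ is jointly Gaussian and all four blocks of its covariance are multiples of $I_n$.

In particular, for regular marginals and $0<R<\infty$, the optimizer of $\W_2(P_X,P_Y;R)$ satisfies \eqref{eq:main} with
\begin{equation}\label{eq:kappa}
\kappa=\frac{2e^{-2R/n}\sqrt{N(X)N(Y)}}{\big|\frac{d}{dR}\W_2^2(P_X,P_Y;R)\big|}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

Two remarks place this result among the known bounds.

\begin{remark}[On Theorem~\ref{th:main}]
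For isotropic Gaussian marginals the optimizer is an equality case \cite{janati}, and $\kappa=\rho_R$ is its correlation coefficient. Thus \eqref{eq:main} is sharp for every $n$ and $R$.

Even without its last term, \eqref{eq:main} improves \eqref{eq:mmr} by the factor $e^{2I(X;Y)/n}$. For $n\geq2$ this improvement does not follow from log-supermodularity. Indeed, let $X,Y$ be standard Gaussian in $\R^2$, and jointly Gaussian with cross-covariance $\left(\begin{smallmatrix}0&\rho\\ \rho&0\end{smallmatrix}\right)$, $0<\rho<1$. The joint density is log-supermodular, yet $N(X+Y)=2\sqrt{1-\rho^2}<2$.
\end{remark}

\begin{remark}[On the endpoints]\label{rm:ends}
Fix the marginals. As $\beta\to0$ we have $\kappa\to0$, and \eqref{eq:main} becomes \eqref{eq:epi}. For the other limit, assume that the marginals have bounded densities and supports, and that Fisher information is integrable along the Wasserstein geodesic between them. Put $\epsilon=1/\beta$. By \cite[Eq.~(4)]{chizat}, the minimum of $\E\|X-Y\|^2+2\epsilon I(X;Y)$ equals
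\[
\W_2^2(P_X,P_Y)-n\epsilon\log(2\pi\epsilon)+\epsilon\big(h(X)+h(Y)\big)+O(\epsilon^2).
\]
This minimum is concave in $\epsilon$, and $2I(X;Y)$ at the optimizer is a supergradient. Difference quotients between $\epsilon$ and $(1\pm\sqrt\epsilon)\epsilon$ give
\[
2I(X;Y)=h(X)+h(Y)-n\log(2\pi e\epsilon)+o(1),
\]
an expansion also found in \cite{malamut}. It says that $\kappa\to1$. The optimizers converge weakly to the Brenier coupling $Y=\nabla\varphi(X)$, and entropy is upper semicontinuous on laws with a common compact support. Hence \eqref{eq:main} yields
\[
\sqrt{N(aX+b\nabla\varphi(X))}\geq a\sqrt{N(X)}+b\sqrt{N(Y)},
\]
which is the dimensional form of displacement convexity \cite{eks}.
\end{remark}

For finite $R$, displacement convexity holds with an explicit correction.

\begin{corollary}\label{cor:conv}
Let $d\mu=e^{-V}dx$ be a probability measure with $V\in C^2$ and $D^2V\geq\lambda I_n$, $\lambda>0$. Let $(X,Y)$ be the optimizer in Theorem~\ref{th:main}, and put $X_t:=(1-t)X+tY$ for $0<t<1$. Then
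\begin{align*}
D(P_{X_t}\|\mu)\leq{}&(1-t)D(P_X\|\mu)+tD(P_Y\|\mu)\\
&-t(1-t)\Big[\frac\lambda2\W_2^2(P_X,P_Y;R)+n\log\kappa\Big].
\end{align*}
\end{corollary}
\begin{proof}
Apply the arithmetic--geometric mean inequality to \eqref{eq:main}, with weights $(1-t)^2$, $t^2$ and $2t(1-t)$. This gives
\[
h(X_t)\geq(1-t)h(X)+th(Y)+nt(1-t)\log\kappa .
\]
Subtract this from the bound given by convexity of $V$,
\begin{align}
\E V(X_t)\leq{}&(1-t)\E V(X)+t\E V(Y)\nonumber\\
&-\tfrac\lambda2t(1-t)\W_2^2(P_X,P_Y;R),\label{eq:V}
\end{align}
and use $D(P_{X_t}\|\mu)=\E V(X_t)-h(X_t)$.
\end{proof}

\begin{remark}[On Talagrand inequality]
Take $P_X=\mu$, insert \eqref{eq:main} and \eqref{eq:V} into $h(X_t)\leq\E V(X_t)$, and compare first-order terms at $t=0$. The result is the inequality of \cite[Theorem 3]{wss}, with $\kappa$ in place of the deconvolution term $C(P_Y,R)$. We claim no advance here, since the same argument applied to \eqref{eq:ac} gives that inequality with $\rho_R$. The new feature of Corollary~\ref{cor:conv} is that it controls the interpolation of the optimizer itself.
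\end{remark}

We turn to several summands. All interactions in \eqref{eq:gibbs} are attractive, so one might expect EPI on every graph. The next theorem shows that this is false, and identifies the only obstruction. An \emph{induced $P_4$} is a set of four vertices that spans exactly the three edges of a path.

\begin{theorem}[Classification of Graphs]\label{th:graph}
Let $G$ be a simple graph on $k$ vertices and let $\beta>0$.
\begin{enumerate}
\item If $G$ has no induced $P_4$, then in every dimension every Gibbs coupling on $G$ satisfies
\begin{equation}\label{eq:graph}
N(X_1+\dots+X_k)\geq N(X_1)+\dots+N(X_k).
\end{equation}
\item If $G$ has an induced $P_4$ and $n\geq2$, then for every $\eta>0$ some Gaussian Gibbs coupling on $G$ satisfies
\[
N(X_1+\dots+X_k)<\eta\,\big(N(X_1)+\dots+N(X_k)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:graph}.
\end{proof}

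\begin{remark}[On Theorem~\ref{th:graph}]
Graphs without an induced $P_4$ are called cographs. They include stars, the four-cycle and all complete multipartite graphs. For $n\geq2$, EPI fails on every tree other than a star, and on every cycle of length at least five. The counterexamples are Gaussian, so they are true minimizers of \eqref{eq:multi}.
\end{remark}

On the complete graph, the finer forms of EPI also survive.

\begin{theorem}[Barycenter Cost]\label{th:bary}
Let $(X_1,\dots,X_k)$ be a Gibbs coupling on the complete graph, with $k\geq2$ and $\beta>0$.
\begin{enumerate}
\item For every fractional partition,
\begin{equation}\label{eq:bary}
N(S)\geq\sum_A\alpha_AN(S_A)\big(1+\beta N(S|S_A)\big).
\end{equation}
Equality holds when each $f_i$ is a multiple of an isotropic Gaussian density.
\item Let $1<r\leq\infty$ and $c>0$. If the inequality $N_r(S)\geq c\sum_iN_r(X_i)$ holds for all $k$ independent regular summands in $\R^n$, then it holds for $(X_1,\dots,X_k)$.
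\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:bary}.
\end{proof}

\begin{remark}[On Theorem~\ref{th:bary}]
If the $f_i$ are equal, then \eqref{eq:bary} for the sets of size $k-1$ gives
\[
h\Big(\frac{X_1+\dots+X_k}{\sqrt k}\Big)>h\Big(\frac{X_1+\dots+X_{k-1}}{\sqrt{k-1}}\Big).
\]
This extends the monotonicity of entropy \cite{abbn} to mean-field interactions of any strength. The second part transfers the best R\'enyi constant without requiring its value. For example, $c=e^{-1}r^{1/(r-1)}$ is admissible by \cite{bc}.
\end{remark}

Lemma~\ref{lem:hs} is special to the quadratic cost. A different argument gives a bound for all convex costs. By Theorem~\ref{th:struct}, it applies to the entropic optimizers for $\beta\|x-y\|^p$, $p\geq1$, with regular marginals of finite $p$-th moment.

\begin{theorem}[Convex Costs]\label{th:convex}
Let $(X,Y)$ be regular with density $f(x)g(y)e^{-c(x-y)}$, where $c:\R^n\to\R$ is convex. Then for $a,b>0$ and $1\leq r\leq\infty$,
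\[
N_r(aX+bY)\geq\max\{a^2N_r(X),\,b^2N_r(Y)\}.
\]
In particular, $N_r(X+Y)\geq\frac12\big(N_r(X)+N_r(Y)\big)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:convex}.
\end{proof}

\section{Example and Discussion}\label{sec:ex}
Let $P_X=P_Y$ be Gaussian with independent coordinates of variances $\sigma_j^2$. The optimizer couples the $j$-th coordinates with the correlation $\rho_j$ that solves $\rho_j/(1-\rho_j^2)=\beta\sigma_j^2$. Then
\[
\frac{N(X+Y)}{N(X)}=2\prod_j(1+\rho_j)^{1/n},\qquad\kappa=\prod_j\rho_j^{1/n}.
\]
Take $n=2$ and $(\rho_1,\rho_2)=(0.96,0.28)$, so that $e^{-R}=0.2688$. The values below are in units of $N(X)$.
\begin{center}
\begin{tabular}{lc}
\hline
Conditional bound \eqref{eq:mmr} & $0.538$\\
Bound \eqref{eq:main} & $3.037$\\
$N(X+Y)$ for the optimizer & $3.168$\\
Right side of \eqref{eq:ac} & $3.710$\\
\hline
\end{tabular}
\end{center}
The last line shows that $\kappa$ cannot be replaced by $\rho_R$ in Theorem~\ref{th:main}.

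Three points are not settled here. The factor $\frac12$ in Theorem~\ref{th:convex} is optimal for $r=\infty$, as two independent uniform vectors on a cube show, but we have not determined the best factor for $r=1$. The counterexample in Theorem~\ref{th:graph} needs two dimensions, so \eqref{eq:graph} may hold on more graphs when $n=1$. Finally, our classification assumes the same parameter $\beta$ on all edges.

\appendices
\section{Proof of Theorem \ref{th:main}}\label{ap:main}
The pair $(aX,bY)$ is a Gibbs pair with parameter $\beta/(ab)$ and the same $\kappa$. So we may take $a=b=1$. Let $S=X+Y$ and $Z=S+\Gamma$ as in Lemma~\ref{lem:hs}. The vector $(X,Y,\Gamma)$ is regular, hence all entropies below are finite.

Given $Z=z$, the summands are independent. Thus \eqref{eq:epi} and Lemma~\ref{lem:avg} in Appendix~\ref{ap:lem} give
\begin{equation}\label{eq:a1}
N(S|Z)\geq N(X|Z)+N(Y|Z).
\end{equation}
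We multiply \eqref{eq:a1} by $e^{\frac2nI(S;Z)}$, which turns its left side into $N(S)$. For the right side, note that
\begin{align*}
I(S;Z)-I(X;Z)&=h(Z|X)-h(Z|S)\\
&=h(Y+\Gamma|X)-h(\Gamma).
\end{align*}
Since $N(\Gamma)=1/\beta$, it follows that
\begin{align}
e^{\frac2nI(S;Z)}N(X|Z)&=\beta N(X)N(Y+\Gamma|X)\nonumber\\
&\geq N(X)\big(1+\beta N(Y|X)\big).\label{eq:a2}
\end{align}
Here we used \eqref{eq:epi} and Lemma~\ref{lem:avg} again, as $Y$ and $\Gamma$ are independent given $X$. The same bound holds with $X$ and $Y$ exchanged. Moreover,
\[
\beta N(X)N(Y|X)=\beta N(Y)N(X|Y)=\kappa\sqrt{N(X)N(Y)}.
\]
Adding the two bounds proves \eqref{eq:main}, and Lemma~\ref{lem:lagr} gives \eqref{eq:kappa}.

Suppose that \eqref{eq:main} is an equality. Then so is \eqref{eq:a2}. By Lemma~\ref{lem:avg} and the equality case of \eqref{eq:epi}, the law of $Y$ given $X=x$ is an isotropic Gaussian for $P_X$-almost every $x$. Its density is proportional to $g(y)e^{\beta x\cdot y}$. Hence $g$ is, almost everywhere, a multiple of an isotropic Gaussian density. By symmetry so is $f$, and $(X,Y)$ has the stated form.

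Conversely, let $(X,Y)$ be Gaussian with covariance blocks $\sigma^2I_n$, $\tau^2I_n$ and $\rho\sigma\tau I_n$. Inverting the covariance gives $\beta\sigma\tau=\rho/(1-\rho^2)$. Also $e^{-\frac2nI(X;Y)}=1-\rho^2$. So $\kappa=\rho$, and both sides of \eqref{eq:main} equal $\sigma^2+\tau^2+2\rho\sigma\tau$.

\section{Proof of Theorem \ref{th:graph}}\label{ap:graph}
\emph{Part 1.} Two vertices are \emph{twins} if every other vertex is adjacent to both of them or to neither. Every graph with at least two vertices and no induced $P_4$ has a pair of twins \cite[Theorem 2]{corneil}.

We use induction on $k$. The case $k=1$ is trivial, and the case $k=2$ is \eqref{eq:epi} or Theorem~\ref{th:main}. Let $k\geq3$, and label a pair of twins $1$ and $2$. Put $T:=X_1+X_2$ and $U:=(X_3,\dots,X_k)$. The joint density has the form
\begin{equation}\label{eq:b1}
f_1(x_1)f_2(x_2)\,e^{\beta'x_1\cdot x_2}\,e^{(x_1+x_2)\cdot\ell(u)}F(u).
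\end{equation}
Here $\beta'=\beta$ if the twins are adjacent and $\beta'=0$ otherwise, and $\ell(u)$ is $\beta$ times the sum of $x_j$ over their common neighbors.

Given $U=u$, the pair $(X_1,X_2)$ is a Gibbs pair with parameter $\beta'$. The case $k=2$ and Lemma~\ref{lem:avg} give
\[
N(T|U)\geq N(X_1|U)+N(X_2|U).
\]
By \eqref{eq:b1}, the law of $U$ given $(X_1,X_2)$ depends only on $T$. Hence $I(T;U)\geq I(X_i;U)$ for $i=1,2$. Multiplying the last display by $e^{\frac2nI(T;U)}$, we get
\begin{equation}\label{eq:b2}
N(T)\geq N(X_1)+N(X_2).
\end{equation}
Next, $(T,U)$ is regular and has density $\tilde f(t)e^{t\cdot\ell(u)}F(u)$, where
\[
\tilde f(t):=\int f_1(x)f_2(t-x)e^{\beta'x\cdot(t-x)}dx .
\]
So $(T,U)$ is a Gibbs coupling on $G$ with vertex $2$ deleted. That graph has no induced $P_4$, and the induction hypothesis gives
\[
N(S)\geq N(T)+\sum_{i\geq3}N(X_i).
\]
Together with \eqref{eq:b2}, this is \eqref{eq:graph}.

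\emph{Part 2.} Assume first that $G$ is the path $1-2-3-4$. Consider
\begin{align*}
v_1&=(-5,-2),&v_2&=(-1,2),\\
v_3&=(1,2),&v_4&=(5,-2),
\end{align*}
completed by zeros to vectors of $\R^n$. They add up to zero, and $v_i\cdot v_{i+1}>0$ for $i=1,2,3$. Put
\[
M_i:=\Big(I_n-\frac{v_iv_i^{\mathsf T}}{\|v_i\|^2}\Big)+\frac{v_{i+1}v_{i+1}^{\mathsf T}}{v_i\cdot v_{i+1}} .
\]
Both terms are positive semidefinite. The first has kernel $\R v_i$, on which the second is positive. So $M_i$ is positive definite, and $M_iv_i=v_{i+1}$. On $(\R^n)^4$, define the quadratic form
\[
Q(x):=\sum_{i=1}^3\big\|M_i^{1/2}x_i-M_i^{-1/2}x_{i+1}\big\|^2 .
\]
Its mixed terms are $-2\sum_ix_i\cdot x_{i+1}$. Therefore, for $\delta>0$, the Gaussian density proportional to $\exp(-\frac\beta2(Q(x)+\delta\|x\|^2))$ is a Gibbs coupling on $G$. Let $\Sigma_\delta$ be its covariance. As $\delta\to0$, the matrix $\beta\delta\Sigma_\delta$ tends to the orthogonal projection onto
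\[
K:=\ker Q=\{x:\ x_{i+1}=M_ix_i,\ i=1,2,3\}.
\]
Each map $x\mapsto x_i$ is a bijection from $K$ to $\R^n$. So $\beta\delta\operatorname{Cov}(X_i)$ has a nonsingular limit. The map $x\mapsto\sum_ix_i$ vanishes at the nonzero point $(v_1,\dots,v_4)$ of the $n$-dimensional space $K$. So $\beta\delta\operatorname{Cov}(S)$ has a singular limit. For Gaussians $N=(\det\operatorname{Cov})^{1/n}$, and hence
\[
N(S)\Big/\sum_{i=1}^4N(X_i)\longrightarrow0\qquad(\delta\to0).
\]
Fix $\delta$ for which this ratio is less than $\eta$.

Now let $G$ be any graph in which $1-2-3-4$ is an induced path. Keep $f_1,\dots,f_4$ up to normalization, and take $f_i(x)=e^{-L\|x\|^2/2}$ for $i>4$. Because the path is induced, the precision matrix in \eqref{eq:gibbs} is
\[
\begin{pmatrix}\Sigma_\delta^{-1}&B\\ B^{\mathsf T}&LI_{n(k-4)}+B'\end{pmatrix},
\]
with $B,B'$ independent of $L$. By the Schur complement formula it is positive definite for large $L$, and its inverse tends to $\operatorname{diag}(\Sigma_\delta,0)$. Thus $N(S)/\sum_{i=1}^kN(X_i)$ tends to the ratio for the path, and is less than $\eta$ for large $L$.

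\section{Proof of Theorem \ref{th:bary}}\label{ap:bary}
Let $Z=S+\Gamma$ as in Lemma~\ref{lem:hs}.

\emph{Part 1.} By \eqref{eq:frac} and Lemma~\ref{lem:avg},
\[
N(S|Z)\geq\sum_A\alpha_AN(S_A|Z).
\]
Multiply by $e^{\frac2nI(S;Z)}$. The derivation of \eqref{eq:a2} used only the independence of $\Gamma$, so it applies with $(S_A,S-S_A)$ in place of $(X,Y)$. This proves \eqref{eq:bary}. If the $f_i$ are isotropic Gaussian, every conditional law involved is an isotropic Gaussian whose variance does not depend on the conditioning value. Each step is then an equality.

\emph{Part 2.} Put $q:=2r'/n$ and
\[
m(z):=\|p_{S,Z}(\cdot,z)\|_r,\qquad m_i(z):=\|p_{X_i,Z}(\cdot,z)\|_r .
\]
Apply the hypothesis given $Z=z$, and multiply by $p_Z(z)^{-q}$. This gives $m^{-q}\geq c\sum_im_i^{-q}$ almost everywhere. On nonnegative functions, the functional $u\mapsto(\int u^{-r/q}dz)^{-q/r}$ is monotone and homogeneous, and it is superadditive by the reverse Minkowski inequality. For $r=\infty$ we use the essential infimum, which has the same properties. Hence
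\begin{equation}\label{eq:c1}
\|p_{S,Z}\|_r^{-q}\geq c\sum_i\|p_{X_i,Z}\|_r^{-q}.
\end{equation}
Since $p_{S,Z}(s,z)=p_S(s)p_\Gamma(z-s)$, we have $\|p_{S,Z}\|_r=\|p_S\|_r\|p_\Gamma\|_r$. Given $X_i$, the density of $Z$ is a mixture of translates of $p_\Gamma$. So $\|p_{X_i,Z}\|_r\leq\|p_{X_i}\|_r\|p_\Gamma\|_r$. We substitute both facts in \eqref{eq:c1} and cancel $\|p_\Gamma\|_r^{-q}$.

\section{Proof of Theorem \ref{th:convex}}\label{ap:convex}
By scaling and symmetry, it suffices to show $N_r(T)\geq N_r(X)$ for $T:=X+tY$ and $t>0$. Put
\[
p(y|x):=\frac{g(y)e^{-c(x-y)}}{\int g(y')e^{-c(x-y')}dy'},
\]
with the value $0$ if the denominator is infinite. This is a conditional density of $Y$ given $X$. We claim that for every $s\in\R^n$,
\begin{equation}\label{eq:d1}
\int p(y|s-ty)\,dy\leq1 .
\end{equation}
Let $d(y):=c(s-(1+t)y)$. For $x=s-ty$ we have $c(x-y)=d(y)$, and convexity gives
\[
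c(x-y')\leq\frac{t}{1+t}d(y)+\frac1{1+t}d(y')
\]
for all $y'$. Therefore
\[
p(y|s-ty)\leq\frac{g(y)e^{-d(y)/(1+t)}}{\int g(y')e^{-d(y')/(1+t)}dy'} .
\]
If the last denominator is infinite, both sides vanish. Otherwise the right side is a probability density in $y$. This proves \eqref{eq:d1}.

The kernel $H(x,s):=t^{-n}p((s-x)/t\,|\,x)$ thus has integral at most $1$ in each variable, and $p_T(s)=\int H(x,s)p_X(x)dx$. For $r>1$, H\"older's inequality gives $\|p_T\|_r\leq\|p_X\|_r$. For $r=1$, Jensen's inequality gives
\begin{align*}
h(X)-h(T)&=\E\log\frac{p_T(T)}{p_X(X)}\\
&\leq\log\iint H(x,s)p_T(s)\,dx\,ds\leq0 .
\end{align*}

\section{Auxiliary Lemmas}\label{ap:lem}
The following averaging step is the usual way to obtain a conditional EPI.

\begin{lemma}\label{lem:avg}
Let $T,T_1,\dots,T_m$ in $\R^n$ have finite conditional entropies given $U$, and let $\alpha_j>0$. If
\[
N(T|U=u)\geq\sum_j\alpha_jN(T_j|U=u)
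\]
for almost every $u$, then $N(T|U)\geq\sum_j\alpha_jN(T_j|U)$. Equality in the conclusion forces equality in the hypothesis for almost every $u$.
\end{lemma}
\begin{proof}
Take logarithms, average over $u$, and apply Jensen's inequality to the convex function $(t_j)\mapsto\log\sum_j\alpha_je^{t_j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lagr}]
Mutual information is convex on $\Pi(P_X,P_Y)$, so $w$ is convex and nonincreasing. By Brenier's theorem \cite[Theorem 2.12]{villani}, the unconstrained optimizer $(X,Y)$ is unique and lies on the graph of a map. Its mutual information is infinite, so $w(R)>w(\infty)$ for finite $R$.

Take refining finite partitions of $\R^n$ that generate the Borel sets. Let $C_m$ be the cell of the $m$-th partition that contains $X$, and draw $X'$ from $P_X$ conditioned on $C_m$, independently of $Y$ given $C_m$. Then $X'\sim P_X$, $I(X';Y)<\infty$, and
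\[
\E[X'\cdot Y]=\E\big[\E[X|C_m]\cdot Y\big]\to\E[X\cdot Y].
\]
Hence $w(R)\to w(\infty)$ as $R\to\infty$. It follows that every subgradient of $w$ at $R$ is negative. Write one as $-2/\beta$.

Let $P$ be optimal at $R$. For any coupling $P'$ with finite mutual information $R'$,
\begin{align*}
\E_{P'}\|X-Y\|^2+\tfrac2\beta R'&\geq w(R)+\tfrac2\beta R\\
&\geq\E_P\|X-Y\|^2+\tfrac2\beta I_P(X;Y).
\end{align*}
Taking $P'=P$ gives $I_P(X;Y)=R$, so $P$ is regular. By Theorem~\ref{th:struct}, it is a Gibbs pair with parameter $\beta$.

If $w$ had two subgradients at $R$, then $x\cdot y$ would equal a function of $x$ plus a function of $y$, $P_X\otimes P_Y$-almost everywhere. Independent samples would then satisfy $(X-X')\cdot(Y-Y')=0$ almost surely, which is impossible for laws with densities. So $w$ is differentiable at $R$.
\end{proof}

\end{document}
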